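# A short proof of the existence of global saddle points of $p$-th power Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Luo proved that the $p$-th power and partial $p$-th power Lagrangians of a nonconvex program have global saddle points for all large $p$. They assume second-order sufficiency at every global solution with a common multiplier, boundedness of the set of nearly feasible and nearly optimal points, a separation condition on the constraints with zero multiplier, and a lower bound on the objective. This note gives a short, self-contained proof of their theorems. A substitution makes the $p$-th powers exactly quadratic, after which one Taylor expansion of the ordinary Lagrangian is enough. No local saddle point theorem is used. The result for the full $p$-th power Lagrangian, with a positive objective, follows from the partial one by Bernoulli's inequality.

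**Keywords:** nonconvex programming; $p$-th power Lagrangian; global saddle point; Bernoulli's inequality

**AMS Subject Classifications:** 90C26; 90C46

## 1. Introduction

We study the problem

$$
(P)\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le b_i,\ \ i=1,\dots,m,\qquad x\in X.
$$

Here $X\subseteq\mathbb R^n$ is nonempty and closed, and $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are of class $C^2$. As usual in this subject, $g_i\ge0$ on $X$ and $b_i>0$ for every $i$.

The ordinary Lagrangian of $(P)$ need not have a saddle point. For $f>0$ on $X$, Li [3] proposed raising the objective and the constraints to a power $p$, which gives

$$
L_1(x,\mu,p)=f(x)^p+\sum_{i=1}^m\mu_i\big(g_i(x)^p-b_i^p\big),\qquad x\in X,\ \mu\in\mathbb R^m_+. \tag{1}
$$

Xu [10] transformed only the constraints and obtained the partial $p$-th power Lagrangian

$$
L_2(x,\mu,p)=f(x)+\sum_{i=1}^m\mu_i\big(g_i(x)^p-b_i^p\big),\qquad x\in X,\ \mu\in\mathbb R^m_+. \tag{2}
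$$

Under second-order sufficiency conditions, both functions have local saddle points for large $p$ [10]. Li and Sun [4,5] obtained global saddle points under further hypotheses, including compactness of $X$ and uniqueness of the global solution. Wu and Luo [9, Theorems 2.6 and 2.8] removed these two requirements. They show, through three claims, that a sequence of points violating the saddle inequality accumulates at a global solution, and they then quote Xu's local theorem. The argument is carried out for $L_1$ and, with different estimates, for $L_2$.

Saddle points of general classes of augmented Lagrangians are studied by Wang and Li [7], Wang, Liu and Qu [8], and Dolgopolik [1]. The last paper turns the passage from local to global saddle points into a general localization principle. It includes the partial $p$-th power Lagrangian as an example and notes that two of its axioms fail for this function [1, Example 8].

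The aim of this note is to prove both theorems of Wu and Luo, under their hypotheses, directly from Taylor's formula and Bernoulli's inequality

$$
s^r\ge 1+r(s-1)\qquad(s\ge0,\ r\ge1). \tag{3}
$$

The main observation is this. If $s\ge 0$, $p\ge2$ and $y$ is defined by $s^{p/2}=1+py/2$, then

$$
y\ge s-1\qquad\text{and}\qquad \frac{s^p-1}{p}=y+\frac p4\,y^2 .
$$

A failure of the saddle inequality for $L_2$ thus becomes one quadratic inequality, which supplies both the compactness step and the second-order step. No $p$-th power is differentiated. A second use of (3) deduces the theorem for $L_1$ from the theorem for $L_2$.

The other ingredients are known. The argument by contradiction, and the way Assumptions 2.2 and 2.3 below enter it, come from [9]. A linear plus quadratic function of a constraint perturbation is the device behind Rockafellar's augmented Lagrangian [6], and the substitution above brings $L_2$ into that form. Passing to a limit of unit directions is the classical method for proving second-order sufficiency; see Hestenes [2]. The contribution here is the substitution and the reduction of $L_1$ to $L_2$, which we have not seen used for this purpose.

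## 2. Main results

Fix a global solution $x^*$ of $(P)$ and a vector $\lambda^*\in\mathbb R^m_+$. Put

$$
f^*=f(x^*),\qquad J=\{i\mid\lambda_i^*>0\},\qquad \ell(x)=f(x)+\sum_{i\in J}\lambda_i^*\big(g_i(x)-b_i\big),
$$

and let $T_X(x)$ be the tangent cone of $X$ at $x$. We make three assumptions.

**Assumption 2.1** (Second-order sufficiency with a common multiplier). At every global solution $\hat x$ of $(P)$:

(a) $\nabla\ell(\hat x)^Td\ge0$ for all $d\in T_X(\hat x)$, and $g_i(\hat x)=b_i$ for $i\in J$;

(b) $d^T\nabla^2\ell(\hat x)d>0$ for every nonzero $d\in T_X(\hat x)$ such that $\nabla f(\hat x)^Td=0$ and $\nabla g_i(\hat x)^Td=0$ for all $i\in J$;

(c) the intersection of $X$ with some ball centred at $\hat x$ is convex.

**Assumption 2.2** (Boundedness). For some $\epsilon_0>0$, the following set is bounded:

$$
\{x\in X\mid f(x)\le f^*+\epsilon_0,\ \ g_i(x)\le b_i+\epsilon_0,\ i=1,\dots,m\}.
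$$

**Assumption 2.3** (Separation). There are $\epsilon_1,\epsilon_2>0$ such that, if $x\in X$ satisfies $f(x)\le f^*+\epsilon_1$ and $g_i(x)\le b_i+\epsilon_2$ for all $i\in J$, then $g_i(x)\le b_i$ for all $i\notin J$.

These are the hypotheses used in [9]. The first is Assumption 2.1 of that paper, imposed at all global solutions with the same $\lambda^*$. The second is its Assumption 2.5. The third is the contrapositive of its condition (10), and it holds trivially when $J=\{1,\dots,m\}$.

The multipliers are also those of [9]. We use $\mu_p$ for $L_2$ and $\nu_p$ for $L_1$, where

$$
\mu_{p,i}=\frac{\lambda_i^*}{p\,b_i^{\,p-1}}\quad(i=1,\dots,m),\qquad \nu_p=p\,(f^*)^{p-1}\mu_p. \tag{4}
$$

We begin with $L_2$, for which the result is [9, Theorem 2.8].

**Theorem 2.4.** *Let Assumptions 2.1–2.3 hold, and let $f$ be bounded below on $X$. Then there is $q\ge2$ such that, for all $p\ge q$, $x\in X$ and $\mu\in\mathbb R^m_+$,*

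$$
L_2(x^*,\mu,p)\le L_2(x^*,\mu_p,p)\le L_2(x,\mu_p,p). \tag{5}
$$

**Proof.** By Assumption 2.1(a), $L_2(\hat x,\mu_p,p)=f^*$ at every global solution $\hat x$. Since $x^*$ is feasible, the first inequality in (5) follows.

Suppose that the second inequality fails for arbitrarily large $p$. Then there are $p_k\to\infty$, with $p_k\ge2$, and $x^k\in X$ such that $L_2(x^k,\mu_{p_k},p_k)<f^*$. For $i\in J$, define $y_i^k$ by

$$
\Big(\frac{g_i(x^k)}{b_i}\Big)^{p_k/2}=1+\frac{p_k}{2b_i}\,y_i^k. \tag{6}
$$

Bernoulli's inequality (3) gives

$$
y_i^k\ \ge\ g_i(x^k)-b_i\ \ge\ -b_i. \tag{7}
$$

Squaring (6) and substituting in (2), we obtain

$$
f(x^k)+\sum_{i\in J}\lambda_i^*\Big(y_i^k+\frac{p_k}{4b_i}(y_i^k)^2\Big)=L_2(x^k,\mu_{p_k},p_k)<f^*. \tag{8}
$$

**Claim 2.1.** *A subsequence of $\{x^k\}$ converges to a global solution $\hat x$ of $(P)$.*

The numbers $f(x^k)$ and $y_i^k$ are bounded below, so (8) shows that $p_k(y_i^k)^2$ is bounded for each $i\in J$. Hence $y_i^k\to0$. Now (7) and (8) give

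$$
g_i(x^k)\le b_i+o(1)\quad(i\in J),\qquad f(x^k)\le f^*+o(1).
$$

By Assumption 2.3, $g_i(x^k)\le b_i$ for $i\notin J$ and large $k$. By Assumption 2.2, $\{x^k\}$ is therefore bounded. Any limit point $\hat x$ lies in $X$, is feasible and satisfies $f(\hat x)\le f^*$. This proves the claim.

Pass to this subsequence. We have $x^k\ne\hat x$, because $L_2(\hat x,\mu_{p_k},p_k)=f^*$. Write $x^k=\hat x+t_kd^k$ with $t_k>0$ and $\|d^k\|=1$. Then $t_k\to0$, and we may assume that $d^k\to d$. By Assumption 2.1(c), $d^k\in T_X(\hat x)$ for large $k$. Since this cone is closed, it contains the unit vector $d$.

**Claim 2.2.** *We have $d^T\nabla^2\ell(\hat x)d\le0$, $\nabla f(\hat x)^Td=0$ and $\nabla g_i(\hat x)^Td=0$ for $i\in J$.*

Let $z_i^k=y_i^k-(g_i(x^k)-b_i)$. Since $\ell(\hat x)=f^*$, inequality (8) reads

$$
\ell(x^k)-\ell(\hat x)+\sum_{i\in J}\lambda_i^*\Big(z_i^k+\frac{p_k}{4b_i}(y_i^k)^2\Big)<0 .
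$$

Expand $\ell$ to second order at $\hat x$ and divide by $t_k^2$:

$$
\frac{\nabla\ell(\hat x)^Td^k}{t_k}+\sum_{i\in J}\lambda_i^*\frac{z_i^k}{t_k^2}+\sum_{i\in J}\frac{\lambda_i^*p_k}{4b_i}\Big(\frac{y_i^k}{t_k}\Big)^2<-\frac12\,d^T\nabla^2\ell(\hat x)d+o(1). \tag{9}
$$

For large $k$, every term on the left is nonnegative, by Assumption 2.1(a) and (7). Hence $d^T\nabla^2\ell(\hat x)d\le0$, and every term on the left is bounded. As $t_k\to0$ and $p_k\to\infty$, this boundedness gives

$$
\nabla\ell(\hat x)^Td=0,\qquad z_i^k/t_k\to0,\qquad y_i^k/t_k\to0\qquad(i\in J).
$$

For $i\in J$ we have $g_i(\hat x)=b_i$, and so

$$
\nabla g_i(\hat x)^Td=\lim_{k\to\infty}\frac{g_i(x^k)-b_i}{t_k}=\lim_{k\to\infty}\frac{y_i^k-z_i^k}{t_k}=0 .
$$

It follows that $\nabla f(\hat x)^Td=\nabla\ell(\hat x)^Td=0$, which proves the claim.

Claim 2.2 contradicts Assumption 2.1(b). ∎

We turn to $L_1$. The next statement is [9, Theorem 2.6], with the hypothesis $\inf_Xf>0$ relaxed to $f>0$ on $X$.

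**Theorem 2.5.** *Let Assumptions 2.1–2.3 hold, and let $f>0$ on $X$. Then there is $q\ge 2$ such that, for all $p\ge q$, $x\in X$ and $\mu\in\mathbb R^m_+$,*

$$
L_1(x^*,\mu,p)\le L_1(x^*,\nu_p,p)\le L_1(x,\nu_p,p). \tag{10}
$$

**Proof.** Feasibility and Assumption 2.1(a) give $L_1(x^*,\mu,p)\le(f^*)^p=L_1(x^*,\nu_p,p)$. For $p\ge1$, inequality (3) with $s=f(x)/f^*$ gives $f(x)^p-(f^*)^p\ge p(f^*)^{p-1}(f(x)-f^*)$. Hence, by (4),

$$
L_1(x,\nu_p,p)-(f^*)^p\ \ge\ p\,(f^*)^{p-1}\big(L_2(x,\mu_p,p)-f^*\big). \tag{11}
$$

Theorem 2.4 applies because $f>0$. With its value of $q$, the right-hand side is nonnegative for all $p\ge q$. ∎

We close the section with two by-products of the proof.

**Remark 2.6.** The argument also proves the local theorem of Xu quoted in [9, Theorem 2.2]. Suppose only that (a)–(c) hold at $x^*$. Then there are $q_0\ge2$ and $\delta>0$ such that (5) holds for all $p\ge q_0$ and all $x\in X$ with $\|x-x^*\|\le\delta$. Otherwise (8) would hold with $p_k\to\infty$ and $x^k\to x^*$, and the part of the proof after Claim 2.1 would give a contradiction. If $f>0$ on $X$, then (11) transfers the conclusion to $L_1$.

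**Remark 2.7.** In Theorem 2.4, the lower bound on $f$ is used only to show that $y_i^k\to0$. It can be replaced by the following analogue of the quadratic growth condition of [6]: for some $C\ge0$,

$$
f(x)\ge-C\Big(1+\sum_{i\in J}g_i(x)^2\Big)\qquad\text{for all }x\in X. \tag{12}
$$

Indeed, (7) gives $g_i(x^k)^2\le2b_i^2+2(y_i^k)^2$. Together with (8) and (12), this yields

$$
\sum_{i\in J}\Big(\frac{\lambda_i^*p_k}{4b_i}-2C\Big)(y_i^k)^2<f^*+C+\sum_{i\in J}\big(2Cb_i^2+\lambda_i^*b_i\big),
$$

and again $y_i^k\to0$.

## 3. Illustrative examples

In both examples $X=\mathbb R^2$, and the only constraint is $g_1(x)=x_1^2\le1$. The feasible set is unbounded. The global solutions are $(\pm1,0)^T$, with the common multiplier $\lambda^*=2$, so $\mu_p=2/p$.

The directions in Assumption 2.1(b) satisfy $d_1=0$, and for these $d^T\nabla^2\ell\,d=2d_2^2$. Assumption 2.2 holds because the constraint bounds $x_1$ and the objective then bounds $x_2$. Assumption 2.3 is trivial. For a direct check of the conclusions we use the following case of (3):

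$$
\frac2p\big(|x_1|^{2p}-1\big)\ge x_1^4-1\qquad(p\ge2). \tag{13}
$$

**Example 3.1.** Let $f(x)=e^{1-x_1^4}+x_2^2$, so that $f^*=1$. The ordinary Lagrangian has no saddle point, since stationarity forces the multiplier to be $2$ and $\ell(0,0)=e-2<1$. For $p\ge2$, however, (13) gives

$$
L_2(x,2/p,p)\ge e^{1-x_1^4}-(1-x_1^4)+x_2^2\ge1 .
$$

By (11), $L_1(x,2,p)\ge1$ as well. Thus $q=2$ works in both theorems. Here $f>0$ but $\inf_Xf=0$, a case that Theorem 2.5 allows.

**Example 3.2.** Let $f(x)=x_2^2-x_1^4$, so that $f^*=-1$. The objective is unbounded below, but $f\ge-g_1^2$, so Remark 2.7 applies. For $p\ge2$, (13) gives

$$
L_2(x,2/p,p)\ge x_2^2-1\ge f^*.
$$

For $0<p<2$, the function $L_2(\cdot,\mu,p)$ is unbounded below for every $\mu\ge0$. Hence $L_2$ has a global saddle point exactly when $p\ge2$.

## 4. Conclusions

Under Assumptions 2.1–2.3, global saddle points exist for all large $p$: for $L_2$ when $f$ is bounded below on $X$, and for $L_1$ when $f$ is positive on $X$. In the proof given here, the single inequality (8) replaces both the growth estimates of [9] and the local saddle point theorem on which that paper relies. Inequality (11) removes the need for a separate argument for $L_1$. Like the original proof, this one proceeds by contradiction and gives no general estimate of the threshold $q$.
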